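\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}

\title{What Every Model-Free Method Loses on the Linear Quadratic Regulator: An Information-Theoretic Viewpoint}
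\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tu and Recht showed that two particular model-free algorithms need more samples than plugin methods on the Linear Quadratic Regulator (LQR). They left open whether lower bounds hold against all algorithms that are model-free in the sense of Sun et al., meaning that states are seen only through candidate optimal value functions. We resolve this question and determine how large the loss can be. With $n$ states, $d$ inputs and input power $\sigma^2$ per coordinate, we give a class on which every model-free algorithm needs $\Omega(nd(d+n/\sigma^2)/\varepsilon)$ rollouts to find an $\varepsilon$-optimal controller, while nominal control needs $O(nd/\varepsilon)$. For policy evaluation the corresponding rates are $n^3$ and $n^2$. Conversely, one model-free algorithm matches the optimization lower bound on \emph{every} class of LQR instances, stable or not, up to a polynomial in the horizon and the conditioning. So the exponential sample complexity of model-free learning in factored MDPs has no counterpart on well-conditioned LQR. An exponential gap does appear in regret. On a class with bounded conditioning, a model-based controller has regret $\widetilde O(n^2)$ and every model-free controller has regret $2^{\Omega(n)}$.
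\end{abstract}

\section{Introduction}

Model-free reinforcement learning (RL) is widely believed to use data less efficiently than model-based RL. Two papers from 2018 gave this belief rigorous support of different kinds. Tu and Recht~\cite{tu19} worked on the Linear Quadratic Regulator (LQR). They proved that least-squares temporal difference learning (LSTD) and REINFORCE lose factors of the dimension to methods that fit the dynamics. Sun et al.~\cite{sun19} defined model-free algorithms by what they are allowed to observe. They proved that on certain factored Markov decision processes (MDPs), all such algorithms need exponentially many samples, although a model-based algorithm needs only polynomially many.

The first result concerns continuous control, but only two algorithms. The second concerns all model-free algorithms, but a combinatorial family of problems. Tu and Recht posed the problem of proving lower bounds for LQR under the definition of Sun et al. Any answer was conceivable. A better algorithm might close the gap. The gap might instead be exponential, because value functions can hide most of the state, and because a linear parameterization of the optimal value function does not make general RL tractable~\cite{weisz21,wang21}.

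We show that the answer depends on what the learner pays for. If it pays for samples, the gap is polynomial. Every model-free method loses a factor of the state dimension in policy evaluation, and also in policy optimization with bounded input power. A matching upper bound for optimization shows that no class of instances has a worse dependence on the dimensions. If the learner pays the cost it incurs while learning, the gap is exponential. The optimal value functions can discard exactly the part of the state that is needed to keep an unknown system stable. We are not aware of earlier lower bounds for LQR under this definition.

\section{Main Results}

We consider the system
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\sim\calN(0,I_n)\ \text{i.i.d.},
\]
with $u_t\in\R^d$ and $d\le n$. For a horizon $T\ge2$, the cost of a policy is
\[
J=\E\Big[\sum_{t=0}^{T-1}(x_t^\T Qx_t+u_t^\T Ru_t)+x_T^\T Qx_T\Big],
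\]
and $J_\star$ is its minimum over all causal policies. The learner knows $(Q,R)$ and a class $\calM$ that contains the true model $M=(A,B)$. Dynamic programming assigns to each model its optimal action-value functions $q^M_t(x,u)$, its value functions $v_t^M(x)=x^\T P^M_tx+\text{const}$, and its optimal gains $K^M_t$. We drop the superscript for the true model.

For $\kappa\ge2$, we call $\calM$ \emph{$\kappa$-regular} if every model in it satisfies
\[
Q\succeq I,\quad R\succeq0,\quad R+B^\T QB\succeq I,\quad
\norm{A},\norm{B},\norm{R},\norm{P_t}\le\kappa\quad(0\le t\le T).
\]
This allows $A$ to be unstable. Throughout, $\norm{\cdot}$ is the Euclidean or operator norm, and $c,C$ are positive universal constants.

\begin{defn}[Sun et al.~\cite{sun19}, Definition 1]
\label{def:mf}
The \emph{profile} of a state $x$ at time $t$ is the collection of numbers $(q_t^M(x,u))_{M\in\calM,\,u\in\R^d}$. An algorithm is \emph{model-free} if it observes its own inputs, the stage costs, and the profiles of the visited states, and has no other access to the states.
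\end{defn}

As in the separation theorem of~\cite{sun19}, the function class is the one obtained by planning in every model of $\calM$. We have only dropped the requirement that the class and the action set be finite. The definition places no limit on memory, computation or adaptivity.

How much it restricts an algorithm depends on $\calM$. For the policy optimization family of~\cite{tu19}, the rows of the optimal gains span $\R^n$. The profile then determines the state, and nominal control is itself model-free. A lower bound therefore needs new instances.

\subsection{Policy Evaluation}

Here the controller is fixed. The learner sees one trajectory $x_0,\dots,x_T$ of the closed loop $x_{t+1}=Lx_t+w_t$, with stage cost $\norm{x_t}^2$. It must estimate the solution of $P=L^\T PL+I$. The profile of $x$ consists of the values $x^\T Px$ over all models in the class.

Let $n=2m\ge4$ and $x=(y,h)\in\R^m\times\R^m$. The class $\calM_{\mathrm{eval}}$ consists of the systems
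\begin{equation}
\label{eq:eval_class}
y_{t+1}=w_t^y,\qquad h_{t+1}=\Theta y_t+w_t^h,\qquad \Theta\in\R^{m\times m},\ \norm{\Theta}\le1 .
\end{equation}

\begin{thm}
\label{thm:eval}
Let $T\ge n+4$. A least-squares plugin estimator satisfies $\E\norm{\wh P-P}_F^2\le 2n^2/T$ on all of $\calM_{\mathrm{eval}}$. Every model-free estimator satisfies
\[
\sup_{\calM_{\mathrm{eval}}}\E\norm{\wh P-P}_F^2\ \ge\ c\min\Big\{\frac{n^3}{T},\,1\Big\},
\]
and some model-free estimator has risk at most $Cn^3/T$ on $\calM_{\mathrm{eval}}$.
\end{thm}

These are the rates that Tu and Recht found for the plugin estimator and for LSTD. On this class, no model-free estimator can recover the lost factor of $n$.

\subsection{Policy Optimization}

The learner now runs $N$ rollouts of length $T$ and returns gains $\wh K=(\wh K_t)_t$. Its risk is $\E[J(\wh K)-J_\star]$. Each input may be any randomized function of the earlier observations. We say that the learner has \emph{power $\sigma^2$} if, under every model in $\calM$, the average of $\E\norm{u_t}^2$ over its $NT$ steps is at most $\sigma^2d$. The value $\sigma=\infty$ imposes no constraint.

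Let $n\ge4$, $d\le n/2$, $m=\lfloor n/2\rfloor$ and $x=(y,h)\in\R^m\times\R^{n-m}$. The class $\calM_{\mathrm{opt}}$ has $Q=I$, $R=0$ and
\begin{equation}
\label{eq:opt_class}
y_{t+1}=w_t^y,\qquad
h_{t+1}=\begin{bmatrix}I_d\\0\end{bmatrix}(\Theta y_t+u_t)+w_t^h,\qquad
\Theta\in\R^{d\times m},\ \norm{\Theta}\le1 .
\end{equation}
This class is $2$-regular.

\paragraph{Model-based algorithm.}
Nominal control plays $u_t=0$, estimates $\Theta$ by least squares, and returns the policy $u_t=-\wh\Theta y_t$.

\begin{thm}
\label{thm:opt_lower}
For $N\ge n+2$, nominal control has risk at most $nd/N$ on all of $\calM_{\mathrm{opt}}$. For $\sigma\in[1,\infty]$, every model-free algorithm with power $\sigma^2$ satisfies
\[
\sup_{\calM_{\mathrm{opt}}}\E[J(\wh K)-J_\star]\ \ge\ c\min\Big\{\frac{nd\,(d+n/\sigma^2)}{N},\,T\Big\}.
\]
\end{thm}

For constant $\sigma$ the bound is $n^2d/N$, and with unrestricted inputs it is still $nd^2/N$. These are the dependences on dimension that Tu and Recht obtained for REINFORCE with an exact value baseline and an exact advantage baseline. The class also meets the hypotheses of their Theorem~2.4. Their asymptotic $O(nd/N)$ bound, for a nominal controller that does not know the block structure, therefore applies to it.

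\paragraph{Model-free algorithm.}
We next show that no class is much harder than $\calM_{\mathrm{opt}}$. Let the rows of $C_t$ be an orthonormal basis for the span of the rows of all the gains $K_t^M$, $M\in\calM$. The vector $K_t^Mx$ is the unique minimizer of $q_t^M(x,\cdot)$. Hence the profile determines the features
\[
y_t:=C_tx_t .
\]
Algorithm~\ref{alg:mf} uses only these features and the total cost of each rollout. It always plays $u_0=0$. We write $Y=(y_1,\dots,y_{T-1})$ and $U=(u_1,\dots,u_{T-1})$, and we partition matrices into blocks by time. Lines 1--3 find a feedback under which the state stays bounded. The remaining lines estimate the cost as a quadratic function of a history-dependent correction to that feedback.

\begin{algorithm}[htb]
\caption{Model-free policy optimization for an arbitrary class.}
\label{alg:mf}
\begin{algorithmic}[1]
\REQUIRE Rollouts $N$, bound $\kappa$, threshold $\gamma$, probing variance $\nu^2$.
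\STATE Run $\lceil N/2\rceil$ rollouts with $U\sim\calN(0,I)$.
\STATE Regress each $y_t$ on $(y_s,u_s)_{1\le s<t}$. Stack the fits as $Y\approx\wh\alpha Y+\wh\beta U$.
\STATE Let $F^0$ maximize $\sigma_{\min}(I-\wh\alpha-\wh\beta F)$ over block diagonal $F$ with $\norm{F}\le\kappa^3$.
\STATE Repeat $\lfloor N/6\rfloor$ times: draw independent $\eta,\eta'\sim\calN(0,\nu^2I)$, and run three rollouts with $U-F^0Y$ equal to $\eta$, $-\eta$ and $\eta'$. Record their total costs $c_+,c_-,c'$ and the sum $\bar Y$ of the features of the first two.
\STATE Let $\wh\Xi$, $\wh\Lambda$, $\wh\Sigma$ be the averages, over these repetitions, of
\[
\frac{(c_+-c_-)\,\eta\bar Y^\T}{4\nu^2},\qquad
\frac{(c_+-c')(\eta\eta^\T-\nu^2I)}{2\nu^4},\qquad
\frac{\bar Y\bar Y^\T}{2}.
\]
\STATE Clip the eigenvalues of $\wh\Lambda$ and $\wh\Sigma$ to $[1/\gamma,\gamma]$, giving $\widetilde\Lambda$ and $\widetilde\Sigma$.
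\STATE Let $\wh\Phi$ minimize $2\ip{\Phi}{\wh\Xi}+\ip{\Phi}{\widetilde\Lambda\Phi\widetilde\Sigma}$ over block lower triangular $\Phi$.
\STATE \textbf{return} $\wh K_t=\mathsf{Proj}_{\norm{\cdot}\le\kappa^3}(F^0_{tt}+\wh\Phi_{tt})\,C_t$ for $1\le t<T$.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:opt_upper}
There are universal constants $C_0\le C$ with the following property. Let $\calM$ be any $\kappa$-regular class, let $\sigma^2\in[(\kappa T)^C,\infty]$, and let $N\ge(\kappa T)^Cnd(d+n/\sigma^2)$. Set $\gamma=(\kappa T)^{C_0}$ and $\nu^2=\min\{\sigma^2/\gamma,n\}$. Then Algorithm~\ref{alg:mf} is model-free, has power $\sigma^2$, and satisfies
\[
\sup_{\calM}\E[J(\wh K)-J_\star]\ \le\ (\kappa T)^C\,\frac{nd\,(d+n/\sigma^2)}{N}.
\]
\end{thm}

Fix $\kappa$ and $T$, and let $d\le n/2$. For $\sigma$ above a constant and $\varepsilon$ below one, Theorems~\ref{thm:opt_lower} and~\ref{thm:opt_upper} show that the model-free sample complexity of the hardest class is
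\[
\Theta\big(nd(d+n/\sigma^2)/\varepsilon\big).
\]
The upper bound is polynomial in $T$, although $\norm{A^T}$ may be exponential and no stabilizing controller is supplied. This rules out an LQR analogue of the $2^{\Omega(T)}$ lower bound of~\cite{sun19} whenever $n$ and $\kappa$ are polynomial in $T$. The theorem concerns samples only. We do not claim that line 3 can be implemented efficiently, and we have not optimized the exponent $C$.

\subsection{Online Control}

The first phase of Algorithm~\ref{alg:mf} may let the state grow exponentially. This is harmless when only rollouts are counted. Our last result shows that a model-free learner cannot avoid it. The learner now controls a single trajectory, and we measure
\[
\Reg:=\sum_{t=0}^{T-1}\big(q_t(x_t,u_t)-v_t(x_t)\big).
\]
The terms are nonnegative, and $\E[\Reg]$ is the expected total cost minus $J_\star$.

Let $n=3m$ and $x=(y,s,h)\in(\R^m)^3$. The class $\calM_{\mathrm{on}}$ has $Q=I$, $R=0$ and
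\begin{equation}
\label{eq:on_class}
y_{t+1}=4s_t+w^y_t,\qquad s_{t+1}=Oy_t+u_t+w_t^s,\qquad h_{t+1}=4Os_t+w_t^h,
\end{equation}
where $O$ ranges over the $m\times m$ orthogonal matrices. This class is $33$-regular.

\begin{thm}
\label{thm:online}
Let $n$ exceed a universal constant and let $T\ge n$. A model-based controller achieves $\E[\Reg]\le C(n+\log T)^2\log T$ on all of $\calM_{\mathrm{on}}$. For every model-free controller, with no constraint on its inputs, there is a model in $\calM_{\mathrm{on}}$ under which
\[
\Reg\ \ge\ 2^{n/20}\qquad\text{with probability at least }1-e^{-cn}.
\]
\end{thm}

The block $h_t$ is a noisy measurement of $Oy_t$. The feedback $u_t=-h_t$ stabilizes every model in the class, so a learner that sees the state can identify $O$ safely. The optimal feedback $u_t=-Oy_t$ has no use for this measurement, and the profile retains only its norm.

Like the theorem of~\cite{sun19}, our lower bounds depend on the function class. They continue to hold if the learner is given $\norm{h_t}$ and all the other blocks of the state. They do not apply to a learner that may evaluate every quadratic function of $x$, since that reveals $x$ up to sign.

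\section{Related Work}

For tabular MDPs, model-free algorithms are usually defined by their memory~\cite{strehl06,jin18}, and under that definition they attain the minimax regret~\cite{zhang20}. Definition~\ref{def:mf} instead restricts access to the state. Sun et al.~\cite{sun19} introduced it, and the idea of hiding informative coordinates from the profile is theirs. Weisz et al.~\cite{weisz21} and Wang et al.~\cite{wang21} proved exponential lower bounds for general MDPs with linearly realizable optimal action-value functions. Theorem~\ref{thm:opt_upper} uses realizability together with linearity of the unobserved dynamics.

For offline LQR, model-based guarantees were given by Dean et al.~\cite{dean20} and sharpened by Mania et al.~\cite{mania19}. Model-free upper bounds cover policy gradient~\cite{fazel18}, policy iteration~\cite{abbasi19,krauth19}, and first-order methods with $\widetilde O(1/\varepsilon)$ sample complexity~\cite{ju22,li26}. These methods use unrestricted state feedback and start from a stabilizing controller. The minimax lower bounds of~\cite{tu19,lee23} apply to learners that see the state, so they do not separate the two kinds of method. The separations in~\cite{tu19} are the closest results to ours, and they concern LSTD and REINFORCE only.

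Our offline lower bounds use the van Trees inequality, as in~\cite{lee23}. They are related to Shamir's bounds for optimizing a quadratic from noisy values~\cite{shamir13}. Our upper bound combines the predictor form of the Kalman filter, used for identification in~\cite{lale20}, with the Youla parameterization in the form used by Simchowitz et al.~\cite{simchowitz20improper}. Learning under partial observation can be fragile in general~\cite{lee26}. The point here is that the observations supplied by a profile are always well conditioned.

For online LQR with a known stabilizing controller, the optimal regret is $\widetilde\Theta(\sqrt{d^2nT})$~\cite{simchowitz20naive}, and it is polylogarithmic in $T$ when $B$ is known~\cite{cassel20}. Chen and Hazan~\cite{chen21} showed that without a stabilizing controller every learner can be forced to pay exponentially in the dimension. We adapt their rotation-invariance argument. In Theorem~\ref{thm:online} the obstruction binds model-free learners only.

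\section{Proof Sketch}

\subsection{Policy Evaluation}

\paragraph{Lower bound (Theorem~\ref{thm:eval}).}
The profile shows $h_{t+1}$ only through its squared norm, which is a noncentral chi-squared variable. Its Fisher information about the noncentrality is $O(1/n)$ (Lemma~\ref{lem:chisq}). The van Trees inequality turns this into the extra factor of $n$.

\subsection{Policy Optimization}

\paragraph{Lower bound (Theorem~\ref{thm:opt_lower}).}
A large input increases the noncentrality and lifts the signal above the chi-squared noise. Each step still reveals one number in place of $d$. The two bounds in Lemma~\ref{lem:chisq} give the two terms of $d+n/\sigma^2$.

\paragraph{Upper bound (Algorithm~\ref{alg:mf} and Theorem~\ref{thm:opt_upper}).}
The optimal controller acts on the features and keeps the state bounded. It follows that the state can be tracked from the features with bounded error. The features therefore obey an autoregression with bounded coefficients (Lemma~\ref{lem:innov}). Least squares learns these coefficients even from exploding trajectories, which yields a safe feedback (Lemma~\ref{lem:phase1}). The cost is not convex in static gains, but it is a convex quadratic in the Youla parameter. The optimal gains can be read from the diagonal blocks of its minimizer (Lemma~\ref{lem:youla}). Probing with $\eta$ and $-\eta$ cancels the term that is quadratic in $\eta$, and this gives the sharp dependence on $\sigma$.

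\subsection{Online Control}

\paragraph{Lower bound (Theorem~\ref{thm:online}).}
A model-free learner obtains at most one product $Oy_t$ per step. It cannot predict the image of the part of $y_t$ that is orthogonal to earlier queries. That part returns two steps later in a new direction, at least twice as long. This continues for $\Omega(n)$ steps.

\section{Conclusion}

Under the definition of Sun et al., the dimension gaps that Tu and Recht found for two algorithms hold against all model-free algorithms. For policy optimization we determined the worst-case dependence on dimension and input power, and showed that the dependence on the horizon is polynomial. For regret, the gap is exponential in the dimension.

Three questions remain. The first is the sharp dependence on $T$ and $\kappa$ in Theorem~\ref{thm:opt_upper}. The second is whether the same rate is attainable in polynomial time, given the features. The third is whether model-free regret $2^{\widetilde O(n)}\sqrt T$ is attainable on every class with bounded conditioning.

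\appendix

\section{Statistical Toolbox}

We write $\chi^2_p(\lambda)$ for the law of $\norm{\mu+g}^2$, where $g\sim\calN(0,I_p)$ and $\norm{\mu}^2=\lambda$.

\begin{lem}
\label{lem:chisq}
For $p\ge2$, the Fisher information of $\chi_p^2(\lambda)$ about $\lambda$ satisfies $I_p(\lambda)\le\min\{\frac1{2p},\frac1{2\lambda}\}$.
\end{lem}
\begin{proof}
A draw $r$ can be generated by taking $j\sim\mathrm{Poisson}(\lambda/2)$ and then $r\sim\chi^2_{p+2j}(0)$. The central densities satisfy $f_{k+2}(r)=(r/k)f_k(r)$. Differentiating the Poisson weights shows that the score is $\frac12\E[\frac{r}{p+2j}-1\mid r]$. By Jensen's inequality, $I_p(\lambda)\le\E\frac1{2p+4j}$. This is at most $\frac1{2p}$, and also at most $\frac14\E\frac1{1+j}\le\frac1{2\lambda}$.
\end{proof}

\begin{lem}
\label{lem:vt}
Let $\theta\in[-\delta,\delta]^k$. Consider a finite sequential experiment in which, given the past, the $i$-th observation has law $\chi_p^2(\lambda_i(\theta))$. Here $\lambda_i$ is a polynomial determined by the past. Suppose that all other observations and choices have conditional laws that do not depend on $\theta$. If
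\[
\sum_i\E_\theta\big[\norm{\nabla\lambda_i(\theta)}^2I_p(\lambda_i(\theta))\big]\le\mathcal I\quad\text{for all }\theta,
\]
then there is a prior, depending only on $k$ and $\delta$, under which every estimator has
\[
\E\norm{\wh\theta-\theta}^2\ge\frac{k^2}{\mathcal I+\pi^2k/\delta^2}.
\]
\end{lem}
\begin{proof}
The score of the transcript is the sum of the conditional scores, which are martingale differences. So the displayed sum is the trace of the Fisher information matrix. Apply the multivariate van Trees inequality~\cite{gill95} with the prior $\prod_j\delta^{-1}\cos^2(\pi\theta_j/(2\delta))$, whose information matrix has trace $\pi^2k/\delta^2$.
\end{proof}

\begin{lem}
\label{lem:ls}
Let $z_i\sim\calN(0,\Sigma_z)$ in $\R^a$ and $e_i\sim\calN(0,\Sigma_e)$ in $\R^b$ be independent, for $1\le i\le k$. Let $\wh\Theta$ be the least-squares estimate from the pairs $(z_i,\Theta z_i+e_i)$. If $\tau\ge0$ and $k\ge C(a+b+\tau)$, then with probability at least $1-2e^{-\tau}$,
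\[
\norm{\wh\Theta-\Theta}^2\le C\norm{\Sigma_e}\norm{\Sigma_z^{-1}}\frac{a+b+\tau}{k}.
\]
If $\Sigma_z=I$, $\Sigma_e=I$ and $k>a+1$, then $\E\norm{\wh\Theta-\Theta}_F^2=ab/(k-a-1)$.
\end{lem}
\begin{proof}
The error has the law of $\Sigma_e^{1/2}G_1(G_2^\T G_2)^{-1/2}\Sigma_z^{-1/2}$, for independent standard Gaussian matrices $G_1\in\R^{b\times a}$ and $G_2\in\R^{k\times a}$. Use the bounds on their extreme singular values~\cite{vershynin12} and the mean of the inverse Wishart law.
\end{proof}

We use two more standard facts. The sample covariance of $k\ge a$ draws from $\calN(0,\Sigma)$ in $\R^a$ satisfies $\E\norm{\wh\Sigma-\Sigma}^2\le C\norm{\Sigma}^2a/k$~\cite{vershynin12}. If $Z$ is a polynomial of degree at most $4$ in Gaussian variables, with values in any normed space, then hypercontractivity~\cite[Section 3.2]{delapena99} gives
\begin{equation}
\label{eq:hyper}
(\E\norm{Z}^p)^{1/p}\le Cp^2(\E\norm{Z}^2)^{1/2}\qquad(p\ge2).
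\end{equation}

\section{Analysis of Policy Evaluation}

\subsection{Proof of Theorem~\ref{thm:eval}}

In~\eqref{eq:eval_class} we have $L^2=0$. Hence $P=\diag(I+S,I)$, where $S=\Theta^\T\Theta$.

\paragraph{The plugin estimator.}
Regress $h_{t+1}$ on $y_t$ for $1\le t<T$. Project the estimate onto the operator-norm unit ball, which does not increase its Frobenius error. Then $\norm{\wh\Theta^\T\wh\Theta-S}_F\le2\norm{\wh\Theta-\Theta}_F$. By Lemma~\ref{lem:ls}, the risk is at most $4m^2/(T-m-2)\le2n^2/T$.

\paragraph{The lower bound.}
The cost and the profile are functions of $(y_t,r_t)$, where $r_t=\norm{h_t}^2$. We give the learner these variables. Given the past, $r_{t+1}\sim\chi_m^2(y_t^\T Sy_t)$, and $y_{t+1}$ is an independent standard Gaussian vector.

Let $k=m(m+1)/2$, and let $\theta\in\R^k$ be the coordinates of $S-I/2$ in an orthonormal basis of the symmetric matrices. Take $\delta=1/(4\sqrt k)$. On $[-\delta,\delta]^k$ we have $I/4\preceq S\preceq 3I/4$, so $\Theta=S^{1/2}$ is in the class. The gradient of $y_t^\T Sy_t$ with respect to $\theta$ has squared norm $\norm{y_t}^4$, whose mean is at most $m(m+2)$. Lemmas~\ref{lem:chisq} and~\ref{lem:vt} bound the risk below by
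\[
\frac{k^2}{T(m+2)/2+16\pi^2k^2}\ge c\min\{n^3/T,1\}.
\]

\paragraph{A matching estimator.}
The profile determines $y_ty_t^\T$ and $r_t$. The pairs $(y_t,r_{t+1})$, $1\le t<T$, are i.i.d. Given two of them, $(y,r)$ and $(y',r')$, the matrix $\frac12(r-r')(yy^\T-I)$ has mean $S$. We have $\Var(r)\le Cn$ and $\E\norm{yy^\T-I}_F^2\le Cn^2$. By Cauchy--Schwarz and~\eqref{eq:hyper}, the expected squared Frobenius norm of this matrix is at most $Cn^3$. Averaging $\lfloor(T-1)/2\rfloor$ independent copies gives risk at most $Cn^3/T$. \qed

\section{Analysis of Policy Optimization}

\subsection{Proof of Theorem~\ref{thm:opt_lower}}

Backward induction in~\eqref{eq:opt_class} gives $P_t=I$ and
\[
q_t(x,u)=\norm{x}^2+\norm{\Theta y+u}^2+(T-t)n .
\]
Write $\wh K_t=[\wh K_t^y\ \ \wh K_t^h]$. Under any linear policy and for $t\ge1$, the vector $y_t$ is standard Gaussian and independent of $h_t$. Therefore
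\begin{equation}
\label{eq:excess_opt}
J(\wh K)-J_\star=\sum_{t=1}^{T-1}\E\norm{\Theta y_t+\wh K_tx_t}^2\ge\sum_{t=1}^{T-1}\norm{\Theta+\wh K_t^y}_F^2,
\end{equation}
with equality if every $\wh K_t^h$ is zero.

Nominal control has $N(T-1)$ i.i.d.\ regression samples. By Lemma~\ref{lem:ls}, its risk is
\[
\frac{(T-1)dm}{N(T-1)-m-1}\le\frac{dm}{N-m-1}\le\frac{nd}{N}.
\]

For the lower bound, we again give the learner $(y_t,r_t)$ with $r_t=\norm{h_t}^2$. Together with $u_t$, these determine the cost and the profile. Let $p=n-m\ge m$. Given the past,
\[
r_{t+1}\sim\chi^2_p(\lambda_t),\qquad \lambda_t=\norm{\Theta y_t+u_t}^2,\qquad \norm{\nabla_\Theta\lambda_t}_F^2=4\lambda_t\norm{y_t}^2 .
\]
By Lemma~\ref{lem:chisq}, the contribution of this step to the sum in Lemma~\ref{lem:vt} is at most
\[
\E\big[2\norm{y_t}^2\min\{\lambda_t/p,1\}\big]\le4\E\min\{\lambda_t,m\}+2\E(\norm{y_t}^2-2m)_+\le4\E\min\{\lambda_t,m\}+1 .
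\]
For $t\ge1$, the last step uses $(a-m)_+\le a^2/(4m)$ with $a=\norm{y_t}^2-m$. For $t=0$ it is trivial.

Let $k=md$, and restrict the entries of $\Theta$ to $[-\delta,\delta]$ with $\delta=k^{-1/2}$. Then $\norm{\Theta}_F\le1$, and the average of $\E\lambda_t$ over all steps is at most $2+2\sigma^2d\le4\sigma^2d$. We may therefore take $\mathcal I=17NT\min\{\sigma^2d,n\}$. Apply Lemma~\ref{lem:vt} to each estimator $-\wh K_t^y$ and sum using~\eqref{eq:excess_opt}. The Bayes risk is at least
\[
\frac{(T-1)k^2}{17NT\min\{\sigma^2d,n\}+\pi^2k^2}.
\]
Since $k\ge nd/3$, we have $k^2/\min\{\sigma^2d,n\}\ge nd(d+n/\sigma^2)/18$. The claim follows. \qed

\subsection{Preliminary Calculations for Theorem~\ref{thm:opt_upper}}

In the rest of this section, $a\lesssim b$ means $a\le(\kappa T)^Cb$ for a universal $C$. For symmetric matrices the notation refers to the Loewner order. Let $X=(x_1,\dots,x_T)$ and $W=(w_0,\dots,w_{T-1})$.

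The optimal gain is $K_t=-(R+B^\T P_{t+1}B)^{-1}B^\T P_{t+1}A$, and $P_{t+1}\succeq Q$. Hence $\norm{K_t}\le\kappa^3$. The true model lies in $\calM$, so $K_t=F^\star_tC_t$ with $\norm{F_t^\star}\le\kappa^3$. Put $F^\star=\diag(F_1^\star,\dots,F^\star_{T-1})$ and $L_t=A+BK_t$. From $P_t\succeq L_t^\T P_{t+1}L_t$ and $I\preceq P_t\preceq\kappa I$ we get $\norm{L_{t-1}\cdots L_s}^2\le\kappa$ for all $s\le t$. For any inputs with $u_0=0$,
\begin{equation}
\label{eq:detect}
x_{t+1}=L_tx_t+B(u_t-F_t^\star y_t)+w_t,\qquad\text{so}\qquad
\norm{X}\le T\sqrt\kappa\,\big(\kappa\norm{U-F^\star Y}+\norm{W}\big).
\end{equation}

\begin{lem}
\label{lem:innov}
There are strictly block lower triangular matrices $\alpha,\beta$ and a linear function $e=(e_1,\dots,e_{T-1})$ of $W$ such that, for all inputs,
\[
Y=\alpha Y+\beta U+e .
\]
The blocks $e_t$ are independent, $I\preceq\Cov(e)\preceq\kappa TI$, and $\norm{\alpha},\norm{\beta}\lesssim1$.
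\end{lem}
\begin{proof}
Run the Kalman predictor from $\wh x_1=0$:
\[
\wh x_{t+1}=A(I-H_tC_t)\wh x_t+AH_ty_t+Bu_t,\qquad H_t=S_tC_t^\T(C_tS_tC_t^\T)^{-1},
\]
where $S_t$ is the covariance of $\tilde x_t=x_t-\wh x_t$. The error obeys $\tilde x_{t+1}=A(I-H_tC_t)\tilde x_t+w_t$, so it does not depend on the inputs. Also $S_t\succeq I$. The innovations $e_t=C_t\tilde x_t$ are independent, with covariance $C_tS_tC_t^\T$.

Compare this with the predictor $\bar x_{t+1}=L_t\bar x_t+B(u_t-F^\star_ty_t)$, started at $\bar x_1=0$. By~\eqref{eq:detect}, its error has covariance at most $\kappa TI$. The Kalman predictor is the conditional mean, so $S_t\preceq\kappa TI$. It follows that $\norm{H_t}\le\kappa T$.

Let $\Psi_{t,s}=A(I-H_{t-1}C_{t-1})\cdots A(I-H_sC_s)$, with $\Psi_{t,t}=I$. The error recursion gives $S_t=\sum_{s=1}^t\Psi_{t,s}\Psi_{t,s}^\T$, and hence $\norm{\Psi_{t,s}}^2\le\kappa T$. Finally,
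\[
y_t=C_t\wh x_t+e_t=\sum_{1\le s<t}C_t\Psi_{t,s+1}(AH_sy_s+Bu_s)+e_t,
\]
and every coefficient has norm $\lesssim1$.
\end{proof}

For block diagonal $F$, let $\calD(F)=I-\alpha-\beta F$. This matrix is block lower triangular with identity diagonal blocks. Under the inputs $U=FY+\eta$ we have
\begin{equation}
\label{eq:closed}
\calD(F)Y=e+\beta\eta .
\end{equation}

\begin{lem}
\label{lem:phase1}
We have $\norm{\calD(F^\star)^{-1}}\lesssim1$. There is a universal $C_1$ such that, if $N\ge n(\kappa T)^{C_1}$, then $\norm{\calD(F^0)^{-1}}\le2\norm{\calD(F^\star)^{-1}}$ on an event $\calE$ of probability at least $1-2T\exp(-N/(\kappa T)^{C_1})$. This event is determined by the first phase.
\end{lem}
\begin{proof}
Under $U=F^\star Y$, \eqref{eq:detect} gives $\Cov(Y)\lesssim I$. By~\eqref{eq:closed}, $\Cov(Y)\succeq\calD(F^\star)^{-1}\calD(F^\star)^{-\T}$. This proves the first claim.

In line 1 of the algorithm, the regressor $z_t=(y_s,u_s)_{1\le s<t}$ is a linear function of $(e_s,u_s)_{1\le s<t}$. It is therefore Gaussian and independent of $e_t$. Conversely, by Lemma~\ref{lem:innov}, $(e_s,u_s)_{1\le s<t}$ is the image of $z_t$ under a linear map of norm $\lesssim1$. That vector has covariance at least $I$, so $\norm{\Cov(z_t)^{-1}}\lesssim1$. No upper bound on $\Cov(z_t)$ is needed.

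Apply Lemma~\ref{lem:ls} for each $t$, with $\tau=N/(\kappa T)^{C_1}\ge n$. If $C_1$ is large enough, then with the stated probability
\[
\norm{\wh\alpha-\alpha}+\kappa^3\norm{\wh\beta-\beta}\le\tfrac14\sigma_{\min}(\calD(F^\star)).
\]
On this event the objective in line 3 is within $\frac14\sigma_{\min}(\calD(F^\star))$ of $\sigma_{\min}(\calD(F))$ for every feasible $F$. Since $F^\star$ is feasible, $\sigma_{\min}(\calD(F^0))\ge\frac12\sigma_{\min}(\calD(F^\star))$.
\end{proof}

Now condition on a first phase in $\calE$, and consider the inputs $U=F^0Y+\eta$. By~\eqref{eq:closed},
\[
Y=Y^0+G\eta,\qquad Y^0=\calD(F^0)^{-1}e,\qquad G=\calD(F^0)^{-1}\beta .
\]
Together with~\eqref{eq:detect}, this shows that the linear map $(W,\eta)\mapsto(X,U)$ has norm $\lesssim1$. The total cost of the rollout can therefore be written as
\begin{equation}
\label{eq:cost_split}
c^0+2\eta^\T\xi+\eta^\T\Lambda\eta .
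\end{equation}
Here $c^0$ is a quadratic form in $W$, $\xi$ is a linear function of $W$, and $\Lambda$ is a fixed symmetric matrix. All three have coefficient matrices of operator norm $\lesssim1$. Let $\Sigma=\Cov(Y^0)$ and $\Xi=\E[\xi(Y^0)^\T]$.

\begin{lem}
\label{lem:youla}
We have $I\lesssim\Sigma\lesssim I$ and $I\lesssim\Lambda\lesssim I$. Over block lower triangular $\Phi$, the function $2\ip{\Phi}{\Xi}+\ip{\Phi}{\Lambda\Phi\Sigma}$ is minimized by
\[
\Phi^\star=(F^\star-F^0)\,\calD(F^\star)^{-1}\calD(F^0).
\]
Moreover $\norm{\Phi^\star}\lesssim1$ and $\Phi^\star_{tt}=F^\star_t-F^0_{tt}$.
\end{lem}
\begin{proof}
The bounds on $\Sigma$ follow from those on $\Cov(e)$, $\calD(F^0)$ and $\calD(F^0)^{-1}$. For the lower bound on $\Lambda$, set $W=0$, so that the cost is $\eta^\T\Lambda\eta$. This is at least $\norm{X}^2$. Regularity gives
\[
\norm{u_t}^2\le u_t^\T Ru_t+\norm{Q^{1/2}(x_{t+1}-Ax_t)}^2,
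\]
so $\norm{U}^2\lesssim\eta^\T\Lambda\eta$ as well. Now use $\norm{\eta}\le\norm{U}+\kappa^3\norm{X}$.

The $t$-th block of $Y^0$ depends only on $w_0,\dots,w_{t-1}$. So for block lower triangular $\Phi$, the choice $\eta=\Phi Y^0$ is a causal policy. By~\eqref{eq:cost_split}, its expected cost is $\E c^0+2\ip{\Phi}{\Xi}+\ip{\Phi}{\Lambda\Phi\Sigma}$. The policy $U=F^\star Y$ is optimal among all causal policies. Under it,
\[
\eta=(F^\star-F^0)Y=(F^\star-F^0)\calD(F^\star)^{-1}e=\Phi^\star Y^0 .
\]
Hence $\Phi^\star$ is a minimizer. The norm bound follows from Lemma~\ref{lem:phase1}. The last claim holds because $\calD(F^\star)^{-1}\calD(F^0)$ is block lower triangular with identity diagonal blocks.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt_upper}}

The algorithm uses only features and costs, so it is model-free. We will use one crude bound that holds whether or not $\calE$ occurs. Any gain of norm at most $\kappa^3$ gives a closed-loop matrix of norm at most $\kappa^5$. Without probing, the states under such gains therefore satisfy
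\begin{equation}
\label{eq:crude}
\Cov(x_t)\preceq T\kappa^{10T}I .
\end{equation}
If the constant in the hypothesis on $N$ is large enough, Lemma~\ref{lem:phase1} gives $\kappa^{10T}\Pr(\calE^c)\lesssim1/N$.

\paragraph{Power and the choice of $\gamma$.}
The first phase has power at most $1$. In the second phase, $\nu\ge1$, and on $\calE$ we have $\Cov(U)\lesssim\nu^2I$. Hence $\E\norm{U}^2\lesssim\nu^2d$. On $\calE^c$ the same holds with an extra factor $\kappa^{10T}$, which $\Pr(\calE^c)$ absorbs. None of the constants so far depends on $\gamma$. We fix $C_0$ so large that the power is at most $\gamma\nu^2\le\sigma^2$, and that on $\calE$ the spectra of $\Lambda$ and $\Sigma$ lie in $[1/\gamma,\gamma]$. Put
\[
\rho^2:=\frac{nd(d+n/\nu^2)}{N}\lesssim\frac{nd(d+n/\sigma^2)}{N}.
\]

\paragraph{Estimation errors on $\calE$.}
Use subscripts $\pm$ for the noise terms of the first two rollouts in a repetition. By~\eqref{eq:cost_split},
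\[
c_+-c_-=c^0_+-c^0_-+2\eta^\T(\xi_++\xi_-),\qquad \bar Y=Y^0_++Y^0_- .
\]
The probe $\eta$ is centered and independent of the noise. Hence $\E\wh\Xi=\Xi$ and $\E\wh\Sigma=\Sigma$. Also $\E[(\eta^\T\Lambda\eta)(\eta\eta^\T-\nu^2I)]=2\nu^4\Lambda$, and $c'$ is independent of $\eta$. Hence $\E\wh\Lambda=\Lambda$.

The vector $W$ has dimension $nT$, while $\xi$ and $\eta$ have dimension $d(T-1)$. The operator norm bounds in~\eqref{eq:cost_split} therefore give
\[
\Var(c^0)\lesssim n,\qquad \E(\eta^\T\xi)^2\lesssim\nu^2d,\qquad\Var(\eta^\T\Lambda\eta)\lesssim\nu^4d .
\]
Thus $\E(c_+-c_-)^2\lesssim n+\nu^2d$. Since $c_+$ and $c'$ are i.i.d., $\E(c_+-c')^2\lesssim n+\nu^4d$. H\"older's inequality and~\eqref{eq:hyper} now yield
\begin{align*}
\E\norm{\wh\Xi-\Xi}_F^2&\lesssim\frac{(n+\nu^2d)\cdot\nu^2d\cdot n}{\nu^4N}=\rho^2,\\
\E\norm{\wh\Lambda-\Lambda}_F^2&\lesssim\frac{(n+\nu^4d)\cdot\nu^4d^2}{\nu^8N}\le\frac{2nd^2}{N}\le2\rho^2 .
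\end{align*}
The sample covariance bound gives $d\,\E\norm{\wh\Sigma-\Sigma}^2\lesssim nd/N\le\rho^2$. Clipping does not increase the Frobenius error of $\wh\Lambda$, and it at most doubles the operator norm error of $\wh\Sigma$.

\paragraph{Error in the gains on $\calE$.}
Let $\Delta=\wh\Phi-\Phi^\star$, which is block lower triangular. The two optimality conditions give
\[
\ip{\Delta}{\wh\Xi+\widetilde\Lambda\wh\Phi\widetilde\Sigma}=0=\ip{\Delta}{\Xi+\Lambda\Phi^\star\Sigma}.
\]
Subtract them and use $\ip{\Delta}{\widetilde\Lambda\Delta\widetilde\Sigma}\ge\gamma^{-2}\norm{\Delta}_F^2$. This gives
\[
\gamma^{-2}\norm{\Delta}_F\le\norm{\wh\Xi-\Xi}_F+\norm{(\widetilde\Lambda-\Lambda)\Phi^\star\widetilde\Sigma}_F+\norm{\Lambda\Phi^\star(\widetilde\Sigma-\Sigma)}_F .
\]
Define $\epsilon^2=\sum_{t=1}^{T-1}\norm{\wh K_t-K_t}_F^2$. The projection in line 8 is onto a convex set containing $F_t^\star$, so $\epsilon\le\norm{\Delta}_F$ by Lemma~\ref{lem:youla}. Since $\norm{\Phi^\star}_F^2\lesssim d$,
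\[
\epsilon\lesssim\norm{\wh\Xi-\Xi}_F+\norm{\wh\Lambda-\Lambda}_F+\sqrt d\,\norm{\wh\Sigma-\Sigma}.
\]
The three error matrices are polynomials of degree at most $4$ in Gaussian variables. By~\eqref{eq:hyper},
\begin{equation}
\label{eq:eps_moment}
(\E\epsilon^{T+2})^{1/(T+2)}\le\gamma_1\rho
\end{equation}
for some $\gamma_1\lesssim1$.

\paragraph{Putting it together.}
Let $x_t$ now denote the states under the returned policy. The Bellman equation gives
\[
J(\wh K)-J_\star=\sum_{t=1}^{T-1}\E\norm{(R+B^\T P_{t+1}B)^{1/2}(\wh K_t-K_t)x_t}^2\lesssim\epsilon^2\max_t\norm{\Cov(x_t)}.
\]
Let $\epsilon_0=1/(2T\kappa^{3/2})$. We have $\norm{U-F^\star Y}\le\epsilon\norm{X}$. So if $\epsilon\le\epsilon_0$, then~\eqref{eq:detect} gives $\norm{X}\le2T\sqrt\kappa\norm{W}$, and the excess cost is $\lesssim\epsilon^2$. If $\epsilon>\epsilon_0$, then by~\eqref{eq:crude} it is $\lesssim\kappa^{10T}\epsilon^2\le\kappa^{10T}\epsilon^{T+2}/\epsilon_0^T$. By~\eqref{eq:eps_moment}, the risk conditional on a first phase in $\calE$ is
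\[
\lesssim(\gamma_1\rho)^2\Big(1+\big(\kappa^{10}\gamma_1\rho/\epsilon_0\big)^T\Big).
\]
The hypothesis on $N$ ensures that $\kappa^{10}\gamma_1\rho\le\epsilon_0$, so this is $\lesssim\rho^2$. On $\calE^c$ we still have $\epsilon^2\le4\kappa^6dT$. That event therefore contributes $\lesssim d\kappa^{10T}\Pr(\calE^c)\lesssim d/N\le\rho^2$. \qed

\section{Analysis of Online Control}

Backward induction in~\eqref{eq:on_class} gives $P_T=I$ and $P_t=\diag(I,33I,I)$ for $t<T$. It also gives
\begin{equation}
\label{eq:on_q}
q_t(x,u)=\norm{y}^2+33\norm{s}^2+\norm{h}^2+b_t\norm{Oy+u}^2+\text{const},
\end{equation}
where $b_{T-1}=1$, $b_t=33$ for $t<T-1$, and the constant does not depend on $O$. Since $\norm{A}=\sqrt{32}$ and $\norm B=1$, the class is $33$-regular. Moreover
\[
\Reg=\sum_{t=0}^{T-1}b_t\norm{Oy_t+u_t}^2 .
\]

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:online}}

Let $\zeta_t=Oy_t-h_t$. Then $\zeta_0=0$, and $\zeta_t=Ow^y_{t-1}-w^h_{t-1}$ for $t\ge1$, whatever the inputs. For $k\ge1$ consider the pair
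\[
y_k-4s_{k-1}=w^y_{k-1},\qquad s_{k+1}-u_k-h_k=Ow^y_{k-1}+(w^s_k-w^h_{k-1}).
\]
The left sides are observable. The right sides show that the pairs are i.i.d.\ samples from a Gaussian regression with coefficient $O$. Let $\wh O_t$ be the least-squares estimate from the pairs with $k<t$.

Set $\ell=C_2(n+\log T)$ for a large universal $C_2$. The controller plays $u_t=-\wh O_ty_t$ if $t\ge64\ell$, $\norm{\wh O_t}\le2$ and $\norm{y_t}\le26\sqrt\ell$. Otherwise it plays $u_t=-h_t$.

By Lemma~\ref{lem:ls} and a union bound, with probability at least $1-T^{-2}$,
\[
\norm{w_t}^2\le\ell\quad(0\le t<T),\qquad\norm{\wh O_t-O}^2\le\ell/t\quad(64\ell\le t<T).
\]
On this event $\norm{Oy_t+u_t}\le\max\{\norm{y_t}/8,\,2\sqrt\ell\}$. Hence $\norm{y_{t+2}}\le\norm{y_t}/2+13\sqrt\ell$, and by induction $\norm{y_t}\le26\sqrt\ell$ for all $t$. So the controller uses $\wh O_t$ at every $t\ge64\ell$, and
\[
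\Reg\le C\ell^2+C\sum_{t=1}^{T}\ell^2/t\le C\ell^2\log T .
\]
In all cases $\norm{Oy_t+u_t}^2\le\norm{\zeta_t}^2+78^2\ell$. By Cauchy--Schwarz, the complementary event contributes at most $T\cdot C\ell\cdot T^{-1}=C\ell$ to $\E[\Reg]$. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:online}}

\paragraph{Removing the hidden block.}
By~\eqref{eq:on_q}, the cost and the profile are functions of $(y_t,s_t,r_t)$, where $r_t=\norm{h_t}^2$. Given $O$ and the whole past, $r_{t+1}$ has law $\chi^2_m(16\norm{s_t}^2)$ and is independent of $(y_{t+1},s_{t+1})$. This law does not involve $O$, so the learner could generate $r_{t+1}$ itself. Doing so leaves the joint law of $(O,(y_t,s_t,u_t)_t)$ unchanged. We may therefore assume that $u_t$ is a function of $(y_k,s_k)_{k\le t}$ and of internal randomness.

\paragraph{The posterior.}
Draw $O$ from the Haar measure. Let $\calF_t$ be generated by the internal randomness, all the noises $w^y$ and $w^s$, and the vectors $Oy_0,\dots,Oy_{t-1}$. By induction, $y_0,\dots,y_{t+1}$, $s_0,\dots,s_t$ and $u_0,\dots,u_t$ are $\calF_t$-measurable. In particular, each query $y_t$ is determined before its answer $Oy_t$ is revealed. By invariance of the Haar measure and induction on $t$, the conditional law of $O$ given $\calF_t$ is uniform over the orthogonal matrices that agree with the revealed answers.

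\paragraph{Growth of the unexplored component.}
Let $a_t$ be the distance from $y_t$ to the span of $y_0,\dots,y_{t-1}$. When $a_t>0$, write the orthogonal component as $a_tg_t$ with $\norm{g_t}=1$. Given $\calF_t$, the vector $Og_t$ is uniform on the unit sphere of $\{Oy_0,\dots,Oy_{t-1}\}^\perp$. By~\eqref{eq:on_class},
\begin{equation}
\label{eq:two_step}
y_{t+2}=4(Oy_t+u_t)+4w^s_t+w^y_{t+1}=4a_tOg_t+f_t,
\end{equation}
where $f_t$ is $\calF_t$-measurable. Let $\Pi_t$ be the orthogonal projector onto
\[
\{Oy_0,\dots,Oy_{t-1},\ y_0,\dots,y_{t+1},\ f_t\}^\perp .
\]
It is $\calF_t$-measurable and has rank at least $m-2t-3$. This is at least $m/2$ when $t\le m/5$ and $m\ge30$. We have
\[
a_{t+2}\ge\norm{\Pi_ty_{t+2}}=4a_t\norm{\Pi_tOg_t}.
\]
Conditionally, $\Pi_tOg_t$ is the projection of a uniform unit vector, in dimension at most $m$, onto a subspace of dimension at least $m/2$. Chi-squared concentration shows that its norm is at least $1/2$ with probability at least $1-2e^{-cm}$. In that case $a_{t+2}\ge2a_t$.

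\paragraph{Putting it together.}
We have $a_1=\norm{w_0^y}\ge1$ with probability at least $1-e^{-cm}$. Let $t$ be the largest odd integer with $t\le m/5$. By a union bound over the odd times up to $t$, with probability at least $1-Cme^{-cm}$,
\[
\norm{y_{t+2}}\ge a_{t+2}\ge2^{m/10-1}\qquad\text{and}\qquad\norm{4w^s_t+w^y_{t+1}}\le9\sqrt m .
\]
On this event, for large $m$, \eqref{eq:two_step} gives
\[
\Reg\ge\norm{Oy_t+u_t}^2\ge\tfrac1{16}\big(2^{m/10-1}-9\sqrt m\big)^2\ge2^{3m/20}=2^{n/20}.
\]
The probability bound holds on average over $O$, so it holds for some fixed $O$. \qed

\end{document}
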